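# Condition-based Maintenance for Multi-component Systems: A Short Optimality Proof for the Zhu–Xiang Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When components share a setup cost, the decision to maintain one of them depends on the decisions for all the others. Zhu and Xiang formulated a two-stage model of this problem and proved that a search over component sets of increasing size solves it exactly. Their proof compares the output with every competing solution by retracing the order in which the decisions were made. This paper gives a shorter, self-contained proof. A single factorization shows that the total cost is submodular. It follows in a few lines that every decision of the algorithm agrees with one fixed optimal solution. The same argument establishes termination and shows that the output is the smallest optimal maintenance set.

## 1. Introduction

Maintaining an industrial system often requires a shutdown or a crew visit whose cost does not depend on how many components are serviced. Condition-based maintenance (CBM) uses inspection results to choose the components that should share this setup cost. With $n$ functioning components, there are $2^n$ choices at each inspection.

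Zhu and Xiang [1] study this choice in a two-stage stochastic model. Their main theorem [1, Proposition 4] states that their Algorithm 1 returns an optimal partition of the components into a maintenance set and a do-nothing set. We reprove this theorem for the same model and algorithm, including its simultaneous updates and its rule for ties. The paper makes three contributions.

(1) We show that the two-stage cost is submodular. Once the tests of the algorithm are read as cost comparisons, no other property of the model is needed.

(2) We prove optimality with one invariant. Single components and larger sets are treated alike, and ties need no separate analysis.

(3) We obtain, from the same invariant, that the algorithm maintains exactly those components that every optimal solution maintains.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 gives two structural properties. Section 5 states the algorithm and the main result, Section 6 works through an example, and Section 7 concludes. All proofs are in the Appendix, and none relies on a cited result.

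## 2. Literature review

Our argument applies ideas from submodular minimization to a maintenance problem. We discuss the two subjects in turn.

### 2.1. Multi-component maintenance

Dekker et al. [2] survey maintenance models with shared setup costs, and Wildeman et al. [3] group maintenance activities over a rolling horizon. Zhu and Xiang [1] base the grouping on observed component states. The model, the algorithm and the optimality theorem considered here are theirs, as is the interpretation of their tests as cost comparisons.

Their proof [1, Appendix A.4] connects the output to an arbitrary competitor through an intermediate partition. Its first part is a four-step loop that transfers components in the order in which the algorithm fixed them. Components fixed alone and components fixed in a group require different estimates. The second part invokes the same method in the opposite direction. The third treats ties, using a separately proved comparison of the two test ratios [1, Corollary 1]. We know of no other proof of the theorem.

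### 2.2. Submodular minimization

Comparing a set with its union and intersection with a minimizer is a standard technique; see Topkis [4] and Fujishige [5]. Iyer et al. [6, Theorem 5.3] iterate a pruning rule from [5] and show that all minimizers stay between a growing lower set and a shrinking upper set. Our invariant is of this kind. Their rules test one element at a time, and Mei et al. [7] study the functions on which such rules stall.

Moving a *minimal* improving set is an idea from ascending auctions. Demange et al. [8] raise the prices of a minimal overdemanded set and show that prices never pass the smallest equilibrium. Murota and Shioura [9] describe these sets as the minimal sets that decrease a Lyapunov function. We use minimality in the same way.

These techniques are therefore known. What we add is the observation that they apply to the cost in [1], together with a direct argument for its two-sided search over sets of all sizes.

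## 3. Model development

**Notation.**

- $\mathcal N=\{1,\dots,n\}$: the components
- $g_{i,1}\in\{1,\dots,m\}$: observed state of component $i$, where $1$ is new and $m$ is failed
- $F=\{i: g_{i,1}=m\}$: the failed components
- $Q_i(g,g')$: probability that component $i$ passes from state $g$ to state $g'$
- $a_i=1-Q_i(1,m)$: survival probability of component $i$ if it is maintained
- $b_i=1-Q_i(g_{i,1},m)$: its survival probability otherwise
- $a(N)=\prod_{i\in N}a_i$ and $b(N)=\prod_{i\in N}b_i$, with empty products equal to $1$
- $c_{i,\mathrm{pm}},\,c_{i,\mathrm{cm}},\,c_{\mathrm s}>0$: preventive, corrective and setup costs

At the first stage, a set $X$ of components is restored to the new state. Failed components are maintained correctively and the others preventively. The components then deteriorate independently, and those found failed at the second stage are maintained correctively. The setup cost is paid at each stage at which any work is done.

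**Definition 1.** A maintenance set $X$, or the partition $(\mathcal N\setminus X,X)$, is *feasible* if $F\subseteq X\subseteq\mathcal N$. It is *optimal* if it has the least expected cost among feasible sets.

Unions and intersections of feasible sets are feasible. Put $z(\emptyset)=0$ and $z(X)=1$ for $X\ne\emptyset$. The probability that no component fails by the second stage is
$$p(X)=a(X)\,b(\mathcal N\setminus X).$$
The expected cost in the two-stage model, called P2 in [1], is
$$
\begin{aligned}
C(X)={}&\sum_{i\in X}c_{i,\mathrm{pm}}+\sum_{i\in F}(c_{i,\mathrm{cm}}-c_{i,\mathrm{pm}})+c_{\mathrm s}z(X)\\
&+\sum_{i\in X}(1-a_i)c_{i,\mathrm{cm}}+\sum_{i\notin X}(1-b_i)c_{i,\mathrm{cm}}+c_{\mathrm s}\bigl(1-p(X)\bigr).
\end{aligned}
$$
Collecting the terms that depend on $X$ gives
$$
\frac{C(X)}{c_{\mathrm s}}=\text{constant}+\rho(X)+z(X)-p(X),
\qquad
\rho(X)=\sum_{i\in X}\frac{c_{i,\mathrm{pm}}-(a_i-b_i)c_{i,\mathrm{cm}}}{c_{\mathrm s}}. \tag{1}
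$$

As in [1], renewal does not make a component more likely to fail:
$$b_i\le a_i\qquad(i\in\mathcal N). \tag{2}$$
This condition is not displayed in [1], but it is assumed there. Section 4 of [1] asserts that $p$ grows with the maintenance set, and the proofs depend on this. Section 6 below shows that the theorem is false without (2).

## 4. Structural properties of the two-stage model

We need two properties. The first is submodularity of the cost. The second expresses the tests of the algorithm in terms of that cost.

**Proposition 1.** *For all feasible $X$ and $Y$,*
$$C(X\cup Y)+C(X\cap Y)\le C(X)+C(Y).$$

*Proof.* Given in Appendix A.1.

In other words, maintaining a component becomes more attractive as other components are maintained. The first setup is then already paid for, and the second is more likely to be avoidable.

Now let $F\subseteq L\subseteq U\subseteq\mathcal N$ and $\emptyset\ne N\subseteq U\setminus L$. The ratios that [1] uses to test adding $N$ to $L$ and removing $N$ from $U$ are
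$$
\Delta_{\mathrm r}(L,N)=\frac{\rho(N)+1-z(L)}{p(L\cup N)-p(L)},
\qquad
\Delta_{\mathrm s}(U,N)=\frac{\rho(N)+1-z(U\setminus N)}{p(U)-p(U\setminus N)}. \tag{3}
$$
In [1] the denominators appear in the factored forms $r_N\,p(L)$ and $s_N\,p(U)$, where $r_N=a(N)/b(N)-1$ and $s_N=1-b(N)/a(N)$. We take $\Delta_{\mathrm s}$ as it is derived in [1, Appendix A.3]; Section 6 deals with a misprint in its statement.

If a denominator vanishes, comparing the ratio with $1$ means comparing the numerator with the denominator. This agrees with the value $+\infty$ that [1] assigns to a new component.

**Proposition 2.** *The conditions $\Delta_{\mathrm r}(L,N)<1$ and $\Delta_{\mathrm s}(U,N)\ge1$ are equivalent, respectively, to*
$$C(L\cup N)<C(L) \tag{4}$$
*and*
$$C(U\setminus N)\le C(U). \tag{5}$$

*Proof.* Given in Appendix A.2.

This is essentially [1, Propositions 2 and 3], and it follows by substitution into (1).

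## 5. Solution algorithm

The algorithm keeps a do-nothing set $N_0^*$, a maintenance set $N_1^*$ and the set $N_{\mathrm u}$ of components not yet assigned. One execution of the while loop is called a *pass*.

**Algorithm 1** (Zhu and Xiang [1]).

1. Set $N_0^*\gets\emptyset$, $N_1^*\gets F$, $N_{\mathrm u}\gets\mathcal N\setminus F$ and $j\gets1$.
2. While $N_{\mathrm u}\ne\emptyset$:
   - Set $L\gets N_1^*$, $U\gets N_1^*\cup N_{\mathrm u}$ and $N_0,N_1\gets\emptyset$.
   - For each $N\subseteq N_{\mathrm u}$ with $|N|=j$:
     - if $\Delta_{\mathrm r}(L,N)<1$, set $N_1\gets N_1\cup N$;
     - otherwise, if $\Delta_{\mathrm s}(U,N)\ge1$, set $N_0\gets N_0\cup N$.
   - Set $N_0^*\gets N_0^*\cup N_0$, $N_1^*\gets N_1^*\cup N_1$ and $N_{\mathrm u}\gets N_{\mathrm u}\setminus(N_0\cup N_1)$.
   - If $N_{\mathrm u}$ became smaller, set $j\gets1$; otherwise set $j\gets j+1$.
3. Return $(N_0^*,N_1^*)$.

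The following is the main result. Its first sentence contains [1, Proposition 4].

**Proposition 3.** *Algorithm 1 terminates and returns an optimal partition $(N_0^*,N_1^*)$. Moreover, $N_1^*$ is contained in every optimal maintenance set.*

*Proof.* Given in Appendix A.3.

The proof fixes a minimal optimal set $S$. If a move disagreed with $S$, then the part of the move that agrees with $S$ would pass the same test. That part is smaller, so the algorithm would have found it first.

Since assignments are never revised, stopping the search early also leaves only decisions that extend to an optimal partition. This applies to the decisions from which the heuristic Algorithm 2 of [1] starts.

## 6. Numerical examples

**A move of two components.** Let $n=3$, $F=\{1\}$, $a_1=a_2=a_3=1$ and $b_2=b_3=1/2$. Take $c_{\mathrm s}=16$, and $c_{i,\mathrm{pm}}=15$, $c_{i,\mathrm{cm}}=20$ for all $i$. Then
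$$C(\{1\})=68,\qquad C(\{1,2\})=C(\{1,3\})=69,\qquad C(\mathcal N)=66.$$
No single component satisfies (4) or (5), so the one-element rules of [5–7] make no progress. At $j=2$, Algorithm 1 adds $\{2,3\}$ and reaches the optimum. If the preventive cost is raised to $16$, the costs become $68$, $70$ and $68$. The algorithm then returns $\{1\}$, the smaller of the two optimal sets.

**The need for condition (2).** Take one functioning component with $0<a_1<b_1$. Then $\Delta_{\mathrm r}(\emptyset,\{1\})$ has a positive numerator and a negative denominator. The algorithm maintains the component, although (1) shows that this raises the cost.

**The misprint in $\Delta_{\mathrm s}$.** The statement of [1, Proposition 3] adds $1$ to the numerator when the maintenance set is empty *before* the removal. Its proof, like (3), does so when the set is empty *after* the removal. The printed test differs only when $N=U=N_{\mathrm u}$, where it is stricter. A run with the printed test therefore either coincides with the run above or never ends, so any partition it returns is also covered by Proposition 3. It never ends for one functioning component with $a_1=1$, $b_1=1/2$, $c_{1,\mathrm{pm}}=c_{\mathrm s}=1$ and $c_{1,\mathrm{cm}}=2$, because the two printed ratios are $2$ and $0$.

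## 7. Conclusion and future research

The algorithm of Zhu and Xiang is exact because the cost is submodular and smaller sets are tested first. With (4) and (5) as its tests, the proof applies unchanged to any submodular cost.

A submodular function given by an evaluation oracle can be minimized in strongly polynomial time [10]. By Proposition 1, this applies to $X\mapsto C(F\cup X)$ on the subsets of $\mathcal N\setminus F$, so the two-stage model needs no exponential search. We have not examined which assumptions would give the multi-stage model of [1] a similar structure.

## Appendix

### A.1. Proof of Proposition 1

By (1), it suffices to prove the inequality for each of $\rho$, $z$ and $-p$. For the sum $\rho$ it is an equality. For $z$ it is an equality if $X$ or $Y$ is empty, and otherwise its right side is $2$.

For $-p$, put $I=X\setminus Y$, $J=Y\setminus X$ and $w=a(X\cap Y)\,b(\mathcal N\setminus(X\cup Y))\ge0$. Then
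$$
p(X\cup Y)+p(X\cap Y)-p(X)-p(Y)=w\,\bigl(a(I)-b(I)\bigr)\bigl(a(J)-b(J)\bigr),
$$
which is nonnegative by (2). ∎

### A.2. Proof of Proposition 2

Both denominators in (3) are nonnegative by (2), so each test compares a numerator with its denominator. Since $z(L\cup N)=z(U)=1$, equation (1) shows that numerator minus denominator equals
$$\frac{C(L\cup N)-C(L)}{c_{\mathrm s}}\quad\text{for }\Delta_{\mathrm r},
\qquad
\frac{C(U)-C(U\setminus N)}{c_{\mathrm s}}\quad\text{for }\Delta_{\mathrm s}.$$
Both equivalences follow. ∎

### A.3. Proof of Proposition 3

Fix an optimal set $S$ that is minimal under inclusion, and let $X$ be feasible. We have $C(X\cup S)\ge C(S)$, and also $C(X\cap S)>C(S)$ if $S\not\subseteq X$. Proposition 1 with $Y=S$ therefore gives
$$C(X\cap S)\le C(X), \tag{6}$$
$$C(X\cup S)<C(X)\quad\text{if }S\not\subseteq X. \tag{7}$$

We claim that $N_1^*\subseteq S$ and $N_0^*\cap S=\emptyset$ throughout the algorithm. This holds initially because $F\subseteq S$. Suppose it holds at the start of a pass, so that $L\subseteq S\subseteq U$.

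Call a nonempty subset of $N_{\mathrm u}$ *movable* if it satisfies (4) or (5). By Proposition 2, the pass moves exactly the movable sets of size $j$. No smaller set is movable, because sizes $1,\dots,j-1$ were tried without success for the same $L$ and $U$. Let $N$ be a set moved in this pass.

- *$N$ is moved to $N_1^*$.* Apply (6) to $X=L\cup N$, and then use (4):
$$C\bigl(L\cup(N\cap S)\bigr)\le C(L\cup N)<C(L).$$
Thus $N\cap S$ is nonempty and movable. It cannot be smaller than $N$, so $N\subseteq S$.

- *$N$ is moved to $N_0^*$.* If $N$ meets $S$, apply (7) to $X=U\setminus N$, and then use (5):
$$C\bigl(U\setminus(N\setminus S)\bigr)<C(U\setminus N)\le C(U).$$
Thus $N\setminus S$ is nonempty, movable and smaller than $N$, which is impossible. So $N\cap S=\emptyset$.

Every set moved in the pass agrees with $S$, which proves the claim.

A nonempty $N_{\mathrm u}$ is itself movable, since for $N=N_{\mathrm u}$ the two tests read $C(U)<C(L)$ and $C(L)\le C(U)$. Hence $N_{\mathrm u}$ shrinks at the latest when $j=|N_{\mathrm u}|$, and the algorithm terminates. By the claim, it returns $(\mathcal N\setminus S,S)$.

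Finally, $S$ could have been chosen inside any given optimal set, so every optimal set contains $N_1^*$. ∎
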